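# A sharp limit to the linear description of weakly correlated recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariances in recurrent networks are commonly computed from linear rate models in which every neuron has an independent source of noise. We ask how much any refinement of these models can achieve. We consider $N$ binary or Hawkes neurons with a smooth bounded gain function, a fixed conduction delay, and Dale's law, and measure errors by the Whittle divergence between cross spectra. Let $k$ be the root mean square, over neurons, of the summed absolute input weights. Suppose that correlations and single synapses are small, and that noise and mean curvature of the gain are bounded away from zero. We prove that every stable linear model with delayed coupling and independent noise then has an error at least of order $k^4/N$, once this number is large.

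The bound identifies a sharp threshold in dense random networks with fixed in-degree, fixed net feedback, and a globally stable working point of non-zero slope and curvature. Among weights $N^{-1}\ll J\ll N^{-2/3}$, the error of the standard linearization vanishes for $J\ll N^{-3/4}$, whereas the error of every such linear model diverges for $J\gg N^{-3/4}$. At the threshold we calculate the missing term, a common noise that changes the inverse cross spectrum at leading order. At the same scale we construct two weakly correlated binary networks that have the same linearization but different covariances at leading order.

## Keywords

Correlations, linear response, Hawkes process, binary neuron, conduction delay, synaptic scaling, lower bound

## 1. Introduction

The cross spectrum of a neuronal network serves two purposes. Its large eigenvalues describe the collective fluctuations seen in population signals. Its inverse, which is dominated by the small eigenvalues, yields partial coherences and estimates of the connectivity (Dahlhaus et al., 1997; Pernice and Rotter, 2013). A theory meant for both purposes needs a small relative error in all directions.

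Most available theories are linear. Hawkes (1971) solved linearly interacting point processes, and Ginzburg and Sompolinsky (1994) linearized networks of binary neurons. Grytskyy et al. (2013) reduced spiking and binary networks with conduction delays to linear rate models with noise on the output and on the input side, respectively. They improved the effective weights by averaging the slope of the gain, discussed the scalings $J\sim N^{-1}$ and $J\sim N^{-1/2}$, and proposed the inverse problem as an application. Other treatments give each neuron a colored noise (Lindner et al., 2005; Trousdale et al., 2012). For large random networks, an equivalence to such a model was proposed by Shen and Hu (2025) and derived with cavity and diagrammatic methods by Clark (2026) and Wakhloo (2026). Wakhloo and Mizera (2026) extended it to spiking networks whose collective modes are suppressed.

Less is known about where this description ends. Fluctuation limits have been proved for $J\sim N^{-1}$ (Ditlevsen and Löcherbach, 2017; Heesen and Stannat, 2021), while balanced all-to-all networks with $J\sim N^{-1/2}$ have a non-linear stochastic limit (Pfaffelhuber et al., 2022). In between, the difference of excitatory and inhibitory noise is amplified into a common input (Murphy and Miller, 2009), and linearization visibly fails once this input is of order one (Benayoun et al., 2010). The first correction to the covariances is also known formally. It is proportional to the square of the input covariance and appears as a loop diagram in Ocker et al. (2017) and as a Hermite term in Wakhloo and Mizera (2026). A correction to one linear model, however, does not exclude that another linear model absorbs it.

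Here we prove a lower bound against all stable linear models with independent noise and delayed coupling. For the random network of Grytskyy et al. (2013), with a smooth gain and a globally stable working point, we show that their linearization is accurate up to the scale at which this bound sets in. That scale is $J\sim N^{-3/4}$, where correlations and input fluctuations still tend to zero. To our knowledge, neither a bound of this kind nor this threshold has been obtained before.

We proceed in three steps. In "Non-linear networks and linear rate models" we treat both neuron models in one notation and express the spectral error as a prediction error. In "Lower bound for general connectivity" we exploit the independence of neurons during one delay. In "Random networks" we locate the threshold, calculate the cross spectrum there, and give the example of two networks with the same linearization. Three longer calculations are placed in the appendix.

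## 2. Non-linear networks and linear rate models

### 2.1. Definition of the networks

Time is measured in units of the neuronal time constant. Let $h(t)=e^{-t}$ for $t\ge0$ and $h(t)=0$ otherwise, and let $h_d(t)=h(t-d)$ with a delay $d>0$. The Fourier transforms are $H=(1+i\omega)^{-1}$ and $H_d=He^{-i\omega d}$. Neuron $i$ has input and gain

$$u_i(t)=\sum_{j=1}^NJ_{ij}x_j(t)-\theta_i,\qquad F_i(t)=\phi(u_i(t-d)).$$

Throughout, $\phi$ is positive and bounded, with three bounded continuous derivatives.

A *Hawkes neuron* emits spikes at rate $F_i$, and $x_i$ is its spike train convolved with $h$. A *binary neuron* is updated at the points of its own Poisson process of unit rate. It then takes the value $x_i=1$ with probability $F_i$ and $x_i=0$ otherwise, and we require $\phi<1$. In both cases

$$y_i:=\dot x_i+x_i=F_i+\dot M_i,\qquad x_i=h*y_i. \tag{1}$$

The $M_i$ are martingales without common jumps. Their jumps have unit size and occur at the bounded rate

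$$q_i=F_i\quad\text{(Hawkes)},\qquad q_i=x_i(1-F_i)+(1-x_i)F_i\quad\text{(binary)}.$$

We consider any stationary state and write $\langle\cdot\rangle$ for its expectation. The noise intensities are $D_i=\langle q_i\rangle$, collected in the diagonal matrix $\mathbf D$, and $\mathbf C(\omega)$ is the cross spectrum of $\mathbf y$. For Hawkes neurons this is the cross spectrum of the spike trains. For binary neurons the cross spectrum of the states is $|H|^2\mathbf C$. The scalar factor does not affect relative errors, so input and output noise can be treated together.

We write $|\cdot|$ for Euclidean and operator norms and $\|X\|_n=\langle|X|^n\rangle^{1/n}$, omitting the index $n=2$. Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ do not depend on $N$ or on the scale of the weights.

For deterministic $\mathbf f$ and $n\ge2$, Kunita's inequality (Applebaum, 2009, Theorem 4.4.23) bounds the $n$-th moment of $\int\mathbf f\cdot d\mathbf M$ by a constant times $(\int\sum_jf_j^2)^{n/2}+\int\sum_j|f_j|^n$. In particular, for fixed $\alpha>0$,

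$$\Big\|\int\mathbf f\cdot d\mathbf M\Big\|_n\lesssim\sup_t e^{\alpha|t|}|\mathbf f(t)|. \tag{2}$$

### 2.2. The class of linear models

Fix $b\in(0,d]$. By a *linear model* we mean

$$\mathbf y=\boldsymbol\kappa*\mathbf y+\text{white noise},\qquad \mathbf C_\kappa=(1-\hat{\boldsymbol\kappa})^{-1}\mathbf D'(1-\hat{\boldsymbol\kappa})^{-*},$$

with the following properties:

- The noise matrix $\mathbf D'$ is diagonal and positive.
- The real kernels $\kappa_{ij}\in L^1\cap L^2$ vanish for $t<0$. For $i\ne j$ they vanish for $t<b$.
- The model is stable, meaning $\det(1-\hat{\boldsymbol\kappa}(\omega))\ne0$ for $\Im\omega\le0$.

The kernels may be fitted to the true covariances and need not respect the true graph. Independent colored noises with spectra $D_i'/|1-\hat\kappa_i|^2$, for stable causal $\kappa_i\in L^1\cap L^2$, are included, as one sees by multiplying row $i$ by $1-\hat\kappa_i$. The models of Grytskyy et al. (2013) have $\boldsymbol\kappa=\mathbf wh_d$.

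Some restriction such as $b>0$ is needed, because unrestricted causal kernels can be fitted to given covariances through a Wiener–Hopf equation (Bacry and Muzy, 2016).

### 2.3. The error of a linear model

Let $\lambda_1(\omega),\dots,\lambda_N(\omega)$ be the eigenvalues of $\mathbf C_\kappa^{-1}\mathbf C$. We use the Whittle divergence

$$\mathcal E=\frac1{4\pi}\int\sum_{n}(\lambda_n-1-\log\lambda_n)\,d\omega. \tag{3}$$

This is the classical expression for the relative entropy rate of two Gaussian processes with these spectra (Pinsker, 1964). It involves only covariances and vanishes only if the two spectra agree. A singular part of the spectral measure, if present, is counted in the trace $\sum_n\lambda_n$.

Whenever we project signals, their means are subtracted first. Let $\mathcal H_t$ be the closed linear span in $L^2$ of the activity $\mathbf y$ up to time $t$. Let $\hat F_i(t)$ be the projection of $F_i(t)$ onto $\mathcal H_t$, and set

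$$\boldsymbol\nu=\mathbf y-\hat{\mathbf F},\qquad\boldsymbol\Delta=\hat{\mathbf F}-\boldsymbol\kappa*\mathbf y,\qquad\mathbf e=\mathbf y-\boldsymbol\kappa*\mathbf y=\boldsymbol\nu+\boldsymbol\Delta .$$

The linear innovation $\boldsymbol\nu$ (Kailath, 1968) is white with intensity $\mathbf D$. Indeed, $\int_s^t\boldsymbol\nu$ lies in $\mathcal H_t$ and is orthogonal to $\mathcal H_s$. Its covariance is therefore linear in $t-s$, and by (1) it equals $\mathbf D(t-s)+o(t-s)$ on short intervals.

In Appendix 6.1 we show that $\mathcal E=\infty$ unless $\mathbf D'=\mathbf D$, and that in this case

$$\mathcal E=\frac12\sum_i\frac{\langle\Delta_i^2\rangle}{D_i}. \tag{4}$$

## 3. Lower bound for general connectivity

### 3.1. Weakly correlated networks

Define

$$k_i=\sum_j|J_{ij}|,\qquad k^2=\frac1N\sum_ik_i^2,\qquad\varepsilon=\frac{k^4}N,\qquad v_F=\max_i\operatorname{Var}F_i .$$

We make three assumptions, with a fixed $\chi>0$ and a small $\eta>0$ to be chosen below.

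**(A1)** All non-zero weights leaving neuron $j$ have the same sign $s_j\in\{\pm1\}$.

**(A2)** Every neuron satisfies $D_i\ge\chi$ and $|\langle\phi''(u_i)\rangle|\ge\chi$.

**(A3)** Single synapses are small, $|J_{ij}|\le\eta\min(1,k_i)$. Correlations are weak, $|\operatorname{Cov}(q_j(t),q_l(t))|\le\eta$ for $j\ne l$.

For Hawkes neurons the last quantity is the covariance density of the two spike trains at zero lag. We do not assume that the inputs are Gaussian or that their fluctuations are small. In this section constants depend only on $\phi$, $b$, and $\chi$.

### 3.2. The non-linear response within one delay

Let $\mathcal F_0$ be the full history up to time $0$. It determines all gains on $(0,d]$. Conditionally on $\mathcal F_0$, the neurons therefore evolve independently on this interval. Put

$$B_j=M_j(b)-M_j(0),\qquad Q=\sum_{j\ne l}s_js_lB_jB_l .$$

This is a second-order term in the sense of Hoeffding (1948). Conditional independence gives

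$$\langle Q\mid\mathcal F_0\rangle=0,\qquad\langle Q^2\rangle=2\sum_{j\ne l}\langle B_j^2B_l^2\rangle\lesssim N^2 .$$

It also makes $B_jB_l$ orthogonal to every integral $\int_0^df\,dM_n$ with deterministic $f$, since at least one of $j,l$ differs from $n$. By (1), $Q$ is hence orthogonal to $\mathcal H_d$.

We now show that $Q$ is nevertheless correlated with the activity just after time $d$. Fix $t\in(0,b]$ and let

$$X_j=x_j(t)-\langle x_j(t)\mid\mathcal F_0\rangle=\int_0^te^{-(t-s)}dM_j(s),$$

$$A_j=\langle X_jB_j\mid\mathcal F_0\rangle=\int_0^te^{-(t-s)}\langle q_j(s)\mid\mathcal F_0\rangle\,ds .$$

For $j\ne l$, the variable $u'=u_i(t)-J_{ij}X_j-J_{il}X_l$ is conditionally independent of neurons $j$ and $l$. Taylor's formula gives

$$\begin{aligned}&\phi(u_i(t))-\phi(u'+J_{ij}X_j)-\phi(u'+J_{il}X_l)+\phi(u')\\&\qquad=J_{ij}J_{il}X_jX_l\big[\phi''(u')+O(\eta|X_j|+\eta|X_l|)\big].\end{aligned}$$

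Multiply by $B_jB_l$ and take expectations. The last three terms on the left drop out, since each is conditionally independent of neuron $j$ or of neuron $l$. All moments of $X_j$ and $B_j$ are bounded by (2). Replacing $\phi''(u')$ by $\phi''(u_i(t))$ afterwards costs another $O(\eta)$, so that

$$\langle F_i(d+t)B_jB_l\rangle=J_{ij}J_{il}\big[\langle\phi''(u_i(t))A_jA_l\rangle+O(\eta)\big].$$

By (A1), $s_js_lJ_{ij}J_{il}=|J_{ij}J_{il}|$. By (A3), including the terms $j=l$ in the sum costs $O(\eta k_i^2)$. For $k_i>0$ we obtain

$$\langle F_i(d+t)Q\rangle=k_i^2\big[\langle\phi''(u_i(t))\bar A_i^2\rangle+O(\eta)\big],\qquad\bar A_i=\sum_j\frac{|J_{ij}|}{k_i}A_j .$$

Neurons with $k_i=0$ contribute nothing.

The variance of $\sum_j|J_{ij}|q_j/k_i$ is $O(\eta)$ by (A3). Thus $\bar A_i$ is bounded, has standard deviation $O(\sqrt\eta)$, and has mean at least $\chi(1-e^{-t})$. With $\vartheta_i=\operatorname{sign}\langle\phi''(u_i)\rangle$ it follows that

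$$\vartheta_i\langle F_i(d+t)Q\rangle\ge k_i^2\big[\chi^3(1-e^{-t})^2-O(\sqrt\eta)\big].$$

We fix $\eta$ so small that the integral of the bracket over $(0,b]$ is positive. The variable $\sum_i\vartheta_i\int_d^{d+b}F_i$ then has covariance $\gtrsim Nk^2$ with $Q$. By the Cauchy–Schwarz inequality, its squared distance from $\mathcal H_d$ is $\gtrsim k^4=N\varepsilon$. The increments of $\mathbf M$ on $(d,d+b]$ are orthogonal both to this variable and to $\mathcal H_d$, and they add $b\sum_iD_i$.

Now shift time by $d$. Let $R_i=\int_0^by_i$, and let $\Pi$ be the projection onto the orthogonal complement of $\mathcal H_0$. Since the $D_i$ are bounded, we have shown that for some $c_1>0$

$$\Big\|\sum_i\vartheta_i\Pi R_i\Big\|^2\ge(1+c_1\varepsilon)\,b\sum_iD_i. \tag{5}$$

For a single neuron, in contrast,

$$n_i^2:=\|\Pi R_i\|^2\le\operatorname{Var}R_i\le bD_i\,(1+bv_F/\chi).$$

The number $v_F$ is bounded. If $bv_F/\chi\le c_1\varepsilon/2$, we therefore have, for some $c_2>0$,

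$$\Big\|\sum_i\vartheta_i\Pi R_i\Big\|^2\ge(1+c_2\varepsilon)\sum_in_i^2. \tag{6}$$

The errors of the best linear predictions are thus correlated across neurons.

### 3.3. Comparison with an arbitrary linear model

In a linear model these errors are uncorrelated, because no neuron can influence another within the time $b$. To quantify the conflict with (6), let $f_i$ be the bounded solution on $[0,b]$ of the Volterra equation

$$f_i(s)=1+\int_s^b\kappa_{ii}(t-s)f_i(t)\,dt .$$

For $t\le b$, the variable $(\boldsymbol\kappa*\mathbf y)_i(t)$ differs from $\int_0^t\kappa_{ii}(t-s)y_i(s)\,ds$ by an element of $\mathcal H_0$. Consequently

$$\Pi R_i=\Pi\int_0^bf_ie_i=W_i+W_i',\qquad W_i=\int_0^bf_i\nu_i,\quad W_i'=\Pi\int_0^bf_i\Delta_i. \tag{7}$$

The $W_i$ are mutually orthogonal, with $\|W_i\|^2=D_i\int f_i^2$. Hence $\|W_i'\|\le\rho_i\|W_i\|$, where $\rho_i^2=b\langle\Delta_i^2\rangle/D_i$. We may assume $\mathcal E<\infty$, and (4) then gives $\sum_i\rho_i^2=2b\mathcal E$.

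If $\rho_i\le1/2$, equation (7) yields $\|W_i\|\le(1+2\rho_i)n_i$ and $\|W_i'\|\le2\rho_in_i$. If $\rho_i>1/2$, we use $\|\Pi R_i\|\le2\rho_in_i$ directly. Adding the orthogonal terms in quadrature and all others linearly gives

$$\Big\|\sum_i\vartheta_i\Pi R_i\Big\|\le\Big(\sum_in_i^2\Big)^{1/2}+4\sum_i\rho_in_i\le\big(1+4\sqrt{2b\mathcal E}\big)\Big(\sum_in_i^2\Big)^{1/2}.$$

Comparison with (6) shows that $4\sqrt{2b\mathcal E}\ge\sqrt{1+c_2\varepsilon}-1$.

This error does not arise merely from summing over $N$ directions. Suppose that $\Lambda^{-1}\mathbf C_\kappa\le\mathbf C\le\Lambda\mathbf C_\kappa$ at all frequencies. The variances of all linear readouts, and hence all squared prediction errors, then agree within the factor $\Lambda$. In the process generated by the linear model, $\mathbf e$ is white and orthogonal to the past, so the first equality in (7) makes the prediction errors orthogonal. The left side of (6) is therefore at most $\Lambda^2\sum_in_i^2$. We have proved the following.

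**Result 1.** *Given $\phi$, $b$, and $\chi$, there are constants $\eta,c,A>0$ with the following property. For every stationary binary or Hawkes network with $d\ge b$ that satisfies (A1)–(A3) and $\varepsilon\ge Av_F$, every linear model of Section 2.2 has*

$$\mathcal E\ge c\min(\varepsilon^2,\varepsilon),\qquad\varepsilon=k^4/N. \tag{8}$$

*Moreover, $\Lambda^{-1}\mathbf C_\kappa\le\mathbf C\le\Lambda\mathbf C_\kappa$ can hold at all frequencies only if $\Lambda^2\ge1+c\varepsilon$.*

The condition $\varepsilon\ge Av_F$ holds automatically once $\varepsilon$ exceeds a constant. With $K$ inputs of strength $K^{-1/2}$ we have $\varepsilon\asymp K^2/N$. In strongly coupled networks that satisfy (A1)–(A3), the error therefore diverges for $K\gg\sqrt N$, even if the connection probability tends to zero.

## 4. Random networks

### 4.1. Connectivity and working point

We turn to the network with fixed in-degree studied by Grytskyy et al. (2013). It has $N_E=N/(1+\gamma)$ excitatory and $\gamma N_E$ inhibitory neurons. Every neuron independently draws $K=pN_E$ excitatory and $\gamma K$ inhibitory sources, uniformly and without replacement, with self-connections allowed. The weights are $J$ and $-gJ$. The parameters $\gamma>0$ and $p\in(0,1]$ are fixed.

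All rows of $\mathbf J$ sum to $\ell=KJ(1-\gamma g)$. We fix a working point $\mu$ with $\phi'(\mu)\ne0$ and $\phi''(\mu)\ne0$ and set

$$a=\phi(\mu),\quad\theta_i=\ell a-\mu,\quad\psi(v)=\phi(\mu+v)-a,\quad\mathbf w=\phi'(\mu)\mathbf J,\quad L=\phi'(\mu)\ell .$$

At a fixed delay, the linearization is stable only for $L$ in a bounded interval. We therefore hold $\ell$ fixed by adjusting $g$, and we assume:

**(S)** The zero solution of $\dot z=-z+\ell\psi(z(t-d))$ is linearly exponentially stable and attracts all solutions.

A sufficient condition is $|\ell|\sup|\phi'|<1$. We let $N\to\infty$ with

$$N^{-1}\ll J\ll N^{-2/3}\quad(p<1),\qquad N^{-1}\ll J\ll N^{-1/2}\quad(p=1). \tag{9}$$

Then $g\to1/\gamma$. Write $\mathbf J=\mathbf 1\mathbf m^T+\mathbf Z$, where $\mathbf 1$ is the vector of ones and $m_j$ equals $pJ$ for excitatory and $-pgJ$ for inhibitory $j$. With $\sigma=|\mathbf m|$,

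$$\sigma\asymp J\sqrt N,\qquad k\asymp NJ,\qquad\varepsilon\asymp N^3J^4\asymp N\sigma^4\asymp k^2\sigma^2 .$$

The rows $\mathbf Z_i$ have entries $O(J)$, sum to zero, and all have the same norm.

In addition, $|\mathbf Z|\lesssim\sigma$ with probability at least $1-e^{-N}$. To see this, note that the indicators of the synapses are negatively associated (Joag-Dev and Proschan, 1983). For unit vectors $\mathbf a,\mathbf a'$, apply Hoeffding's inequality separately to the terms with positive and with negative coefficients. This gives $\Pr(|\mathbf a\cdot\mathbf Z\mathbf a'|>t)\le4e^{-c't^2/J^2}$ with $c'>0$. A union bound over two $\frac14$-nets of at most $9^N$ points each proves the claim. From now on we fix any sequence of graphs with $|\mathbf Z|\lesssim\sigma$.

### 4.2. The critical synaptic strength

Let $v_i=u_i-\mu$. In Appendix 6.2 we prove, for every fixed $n$, that

$$\|v_i\|_n\lesssim\delta,\qquad\delta=\begin{cases}\sigma+k\sigma^2,&p<1,\\ \sigma,&p=1.\end{cases} \tag{10}$$

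Under (9), $\delta\to0$. Inserting (10) into the jump rates gives, in every $L^n$,

$$q_j=D+\iota\,(h*\dot M_j)+O(\delta). \tag{11}$$

Here $(D,\iota)=(a,0)$ for Hawkes neurons and $(D,\iota)=(2a(1-a),\,1-2a)$ for binary neurons. In particular $D_j=D+O(\delta)$.

By the *standard linearization* we mean $\boldsymbol\kappa=\mathbf wh_d$ with the true intensities $\mathbf D$. It is stable for large $N$. Indeed, $\mathbf J\mathbf 1=\ell\mathbf 1$, and modulo $\mathbf 1$ the matrix $\mathbf J$ acts as $\mathbf Z$, so the eigenvalues of $\mathbf w$ are $L$ and numbers of size $O(\sigma)$. Up to its mean, the residual is

$$\mathbf e=\dot{\mathbf M}+\boldsymbol\zeta,\qquad\zeta_i(t+d)=\psi(v_i(t))-\phi'(\mu)v_i(t)=O(v_i(t)^2). \tag{12}$$

Since $\Delta_i$ is a projection of $\zeta_i$, equations (4) and (10) give $\mathcal E\lesssim N\delta^4$.

The assumptions of Result 1 also hold for large $N$. Equations (10) and (11) give (A2). The processes $h*\dot M_j$ are uncorrelated, so $\operatorname{Cov}(q_j,q_l)=O(\delta)$. Together with $J\to0$ and $k\to\infty$ this gives (A3). Finally, $v_F/\varepsilon\lesssim\delta^2/(k\sigma)^2\lesssim k^{-2}+\sigma^2\to0$.

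**Result 2.** *In the network of Section 4.1, under (S) and (9), the standard linearization has $\mathcal E\lesssim\varepsilon(1+\varepsilon)^2$, and $\mathcal E\lesssim\varepsilon$ if $p=1$. Every linear model has $\mathcal E\gtrsim\min(\varepsilon^2,\varepsilon)$. Here $\varepsilon\asymp N^3J^4$. Consequently*

$$\inf_{\text{linear models}}\mathcal E\to0\iff N^{3/4}J\to0,\qquad\inf_{\text{linear models}}\mathcal E\to\infty\iff N^{3/4}J\to\infty .$$

In this family of networks, the standard linearization is thus asymptotically exact whenever any linear model is. For $p=1$ and $\varepsilon\ge1$ it is optimal up to a constant factor, so the order $k^4/N$ in Result 1 cannot be increased.

### 4.3. The cross spectrum at the critical strength

Let $G$ be the causal kernel with transform $H/(1-LH_d)$, and let $\Gamma(t)=\int G(t+s)G(s)\,ds$. This is the common-input function called $\varphi_1$ by Grytskyy et al. (2013). The input shared by all neurons has covariance close to $D\sigma^2\Gamma$. By (12), its square enters every neuron as an additional noise. Appendix 6.3 proves that this is the only correction that survives.

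**Result 3.** *In the network of Section 4.1, under (S), let $J=J_0N^{-3/4}$ with fixed $J_0>0$. Outside a set of frequencies whose measure tends to zero,*

$$(1-H_d\mathbf w)\,\mathbf C\,(1-H_d\mathbf w)^*=D\Big(1+\Theta(\omega)\frac{\mathbf 1\mathbf 1^T}N\Big)+o(1) \tag{13}$$

*in operator norm, where*

$$\Theta(\omega)=\frac{p^4J_0^4}{2\gamma^2}\,D\,\phi''(\mu)^2\int\Gamma(t)^2e^{-i\omega t}dt. \tag{14}$$

The function $\Theta$ is strictly positive, being a multiple of the convolution of $|\hat G|^2$ with itself.

Let $\mathbf C_{\rm lin}$ be the spectrum of the standard linearization, and restrict $\omega$ to a bounded interval without the exceptional set. The matrix $1-H_d\mathbf w$ equals $-H_d\phi'(\mu)\mathbf 1\mathbf m^T+O(1)$. Its leading term has norm of order $k\to\infty$ and maps onto the direction $\mathbf 1$. With $\mathbf P=(1-H_d\phi'(\mu)\mathbf Z)^{-1}$, its inverse is

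$$\mathbf P+\frac{H_d\phi'(\mu)}{1-LH_d}\,\mathbf 1\mathbf m^T\mathbf P .$$

This matrix also has norm of order $k$, but it multiplies $\mathbf 1$ only by $(1-LH_d)^{-1}$. Equation (13) therefore implies

$$|\mathbf C-\mathbf C_{\rm lin}|=o(|\mathbf C_{\rm lin}|),\qquad\Big|\mathbf C^{-1}-\frac{\mathbf C_{\rm lin}^{-1}}{1+\Theta}\Big|=o(|\mathbf C_{\rm lin}^{-1}|). \tag{15}$$

The dominant fluctuations are still predicted correctly. The inverse cross spectrum, however, is overestimated by the factor $1+\Theta$, where $\Theta$ grows as $J_0^4$.

### 4.4. Two networks with the same linearization

Further downstream, the same term can change ordinary covariances. Take binary neurons with $\phi(u)=\frac12(1+\tanh u)$ and $\mu\ne0$. As a source we use the network of Result 3 with $p=1$, so that all its neurons share one input fluctuation $v$. We add three groups of $N$ neurons each, none of which projects back to the source:

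- The excitatory group $\mathsf A$ receives the same synapses as the source neurons and has working point $\mu$.
- The inhibitory group $\mathsf B$ also receives these synapses. Its working point is $+\mu$ in network $(+)$ and $-\mu$ in network $(-)$.
- The group $\mathsf O$ has working point $\mu$. It receives weight $J$ from every neuron of $\mathsf A$ and $-J$ from every neuron of $\mathsf B$.

Since $\phi(-u)=1-\phi(u)$, the two networks have the same weights, and the same slopes and noise intensities at their working points. They map to the same linear rate model.

The input $v_{\mathsf O}=u_{\mathsf O}-\mu$ of the last group is

$$v_{\mathsf O}=J\,h*\Big(\sum_{j\in\mathsf A}\dot M_j-\sum_{j\in\mathsf B}\dot M_j\Big)+NJ\,h_d*\Psi_\pm(v),$$

with $\Psi_+=0$ and $\Psi_-(v)=\psi(v)+\psi(-v)=\phi''(\mu)v^2+O(|v|^3)$. Both terms are $O(\sigma)$ in every $L^n$. They are uncorrelated, because the $M_j$ of the added groups remain martingales when the whole trajectory of the source is given.

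The first term has spectrum $2DNJ^2|H|^2(1+o(1))$. For the second, Appendix 6.3 gives $\operatorname{Cov}(v(t)^2,v(0)^2)=2D^2\sigma^4\Gamma(t)^2+o(\sigma^4)$, uniformly in $t$.

Given their input, two distinct neurons in $\mathsf O$ are independent. Their covariance is hence the autocovariance of $h_d*\psi(v_{\mathsf O})=\phi'(\mu)\,h_d*v_{\mathsf O}+O(\sigma^2)$. Inserting the two terms and using (14) gives the following.

**Result 4.** *For distinct $i,j\in\mathsf O$, the covariance functions in the two networks satisfy*

$$\frac{c_{ij}(t)}{NJ^2}\longrightarrow\frac{D\phi'(\mu)^2}{\pi}\int|H(\omega)|^4\,T_\pm(\omega)\,e^{i\omega t}d\omega,\qquad T_+=1,\quad T_-=1+2\Theta. \tag{16}$$

The common linear model predicts $T_+$. The ratio of the two covariances at zero lag can be made arbitrarily large through $J_0$, although all pairwise correlations tend to zero in both networks.

The poles can differ as well. For $\ell=0$ we have $\Gamma(t)=e^{-|t|}/2$, and so

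$$\Theta(\omega)=\frac{J_0^4D\phi''(\mu)^2}{2\gamma^2(4+\omega^2)} .$$

The connectivity is then nilpotent, and the linear model has poles only at $\omega=\pm i$. The limiting spectrum of network $(-)$ has additional poles at $\pm2i$.

## 5. Discussion

Averaged slopes, fitted kernels, and colored private noise can all improve a linear theory at a given network size. Under the assumptions of Result 2, none of them extends the range of synaptic scalings in which the error (3) vanishes. The obstruction has three ingredients. The delay leaves recent noise uncompensated, the curvature of the gain turns it into products of pairs, and Dale's law makes these products add coherently over the targets. No linear filter of the past can predict the resulting signal, and independent noises cannot imitate it. At the threshold, Result 3 shows that one common noise source with spectrum $D\Theta/N$ supplies what is missing.

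The linear equivalence found by Clark (2026) and by Wakhloo and Mizera (2026) is compatible with this conclusion. Those works control individual matrix elements, for couplings of zero mean or for suppressed collective modes. The residual covariances in (13) are also only $O(1/N)$ per pair. They matter because they add up to a matrix with norm of order one.

The meaning of the threshold depends on the question asked. The measure (3) is sensitive to the small eigenvalues of the cross spectrum, as is appropriate for the inverse problem. By (15), the dominant covariances of the homogeneous network are still described correctly at $J\sim N^{-3/4}$. Result 4 shows that this is a property of that architecture and does not follow from weak correlations.

Several cases remain open. Our proofs require a smooth bounded gain, and so they cover neither integrate-and-fire neurons nor a hard rectifier. For $p<1$ we verified the assumptions of Result 1 only for $J\ll N^{-2/3}$. For small $\varepsilon$ we have located the least error only between the orders $\varepsilon^2$ and $\varepsilon$.

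## 6. Appendix

### 6.1. The spectral error as a prediction error

Here $N$ is fixed. The spectral density $\mathbf S$ of $\mathbf D'^{-1/2}\mathbf e$ has the eigenvalues $\lambda_n$. By stability and the Paley–Wiener theorem, $(1-\hat{\boldsymbol\kappa})^{-1}-1$ is the transform of an integrable causal kernel. The past of $\mathbf e$ therefore spans $\mathcal H_0$. For $\omega_0>0$ let

$$\mathbf E=\sqrt{2\omega_0}\int_0^\infty e^{-\omega_0t}\,\mathbf D'^{-1/2}\mathbf e(t)\,dt,\qquad\pi_0(\omega)=\frac{\omega_0}{\pi(\omega_0^2+\omega^2)},$$

so that $\langle|\mathbf E|^2\rangle=\int\pi_0\operatorname{tr}\mathbf S$. Let $\hat{\mathbf E}$ be the projection of $\mathbf E$ onto $\mathcal H_0$, and let $\boldsymbol\Sigma$ be the covariance matrix of $\mathbf E-\hat{\mathbf E}$.

For a stationary vector sequence, the log-determinant of the one-step prediction error equals the mean log-determinant of the spectral density (Wiener and Masani, 1957). Apply this to the sequence obtained from $\mathbf E$ by integer powers of the all-pass filter $(\omega_0-i\omega)/(\omega_0+i\omega)$. The past of this sequence spans $\mathcal H_0$, by completeness of the Laguerre functions. We obtain $\log\det\boldsymbol\Sigma=\int\pi_0\log\det\mathbf S$, and hence

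$$\int\pi_0\sum_n(\lambda_n-1-\log\lambda_n)\,d\omega=\langle|\hat{\mathbf E}|^2\rangle+\big[\operatorname{tr}\boldsymbol\Sigma-N-\log\det\boldsymbol\Sigma\big]. \tag{17}$$

Now insert $\mathbf e=\boldsymbol\nu+\boldsymbol\Delta$. The future of $\boldsymbol\nu$ is orthogonal to $\mathcal H_0$, while $\boldsymbol\Delta(t)$ is continuous in $L^2$ and $\boldsymbol\Delta(0)\in\mathcal H_0$. As $\omega_0\to\infty$,

$$\hat{\mathbf E}=\sqrt{2/\omega_0}\,\big(\mathbf D'^{-1/2}\boldsymbol\Delta(0)+o(1)\big),\qquad\boldsymbol\Sigma=\mathbf D'^{-1}\mathbf D+o(\omega_0^{-1/2}).$$

The bracket in (17) is $o(1/\omega_0)$ if $\mathbf D'=\mathbf D$, and it has a positive limit otherwise. Multiply (17) by $\omega_0/4$. The left side increases to $\mathcal E$ by monotone convergence, which proves both claims of Section 2.3.

### 6.2. Size of the input fluctuations

Split $\mathbf v=\bar v\mathbf 1+\tilde{\mathbf v}$, with $\bar v=\mathbf m\cdot(\mathbf x-a\mathbf 1)$ and $\tilde{\mathbf v}=\mathbf Z\mathbf x$. Put $r_j=\psi(v_j)-\psi(\bar v)$ and $\boldsymbol\xi=h*\mathbf Z\dot{\mathbf M}$. Since $\mathbf Z\mathbf 1=0$, equation (1) gives

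$$\tilde{\mathbf v}=\boldsymbol\xi+h_d*\mathbf Z\mathbf r,\qquad\bar v=\ell\,h_d*\psi(\bar v)+\varrho,\qquad\varrho=h*(\mathbf m\cdot\dot{\mathbf M})+h_d*(\mathbf m\cdot\mathbf r). \tag{18}$$

We have $\|\xi_j\|_n\lesssim\sigma$ by (2), and $|\mathbf Z\mathbf r|\lesssim\sigma|\tilde{\mathbf v}|$. All moments are finite because the rates are bounded. As $\sigma\to0$, stationarity yields

$$\|\tilde{\mathbf v}\|_n\lesssim\sigma\sqrt N,\qquad\|\tilde{\mathbf v}-\boldsymbol\xi\|_n\lesssim\sigma^2\sqrt N. \tag{19}$$

Let $\boldsymbol\beta$ be $\mathbf m$ or a row of $\mathbf Z$. By (2) and (19),

$$\|\boldsymbol\beta\cdot\tilde{\mathbf v}\|_n\lesssim|\mathbf Z^T\boldsymbol\beta|+\sigma^3\sqrt N\lesssim k\sigma^2 .$$

Moreover $\boldsymbol\beta\cdot\mathbf r=\psi'(\bar v)\,\boldsymbol\beta\cdot\tilde{\mathbf v}+O(J|\tilde{\mathbf v}|^2)$, so that $\|\boldsymbol\beta\cdot\mathbf r\|_n\lesssim k\sigma^2$. For $p=1$ we simply have $\mathbf r=0$. In both cases (18) gives $\|\tilde v_i\|_n+\|\varrho\|_n\lesssim\delta$.

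It remains to bound $z=\bar v-\varrho$, which solves

$$\dot z=-z+\ell\,\psi\big(z(t-d)+\varrho(t-d)\big).$$

Both $z$ and $\dot z$ are bounded by a constant. The segments $z_t$ of $z$ on $[t-d,t]$ thus lie in a fixed compact set of continuous functions.

By (S), there is a time $T$ at which the unperturbed equation has at least halved the supremum norm of every initial segment in this set. Near zero this follows from the principle of linearized stability (Hale and Verduyn Lunel, 1993). Away from zero it follows because an asymptotically stable, globally attracting equilibrium attracts compact sets uniformly. Gronwall's inequality now gives

$$|z_T|_\infty\le\tfrac12|z_0|_\infty+O\Big(\int_{-d}^T|\varrho|\Big).$$

Taking $L^n$ norms and using stationarity, we find $\|z\|_n\lesssim\delta$. This proves (10).

### 6.3. Calculation of the cross spectrum at the critical strength

Now $\delta\asymp\sigma$, $N\asymp\sigma^{-4}$, $k\asymp\sigma^{-1}$, and $J\asymp\sigma^3$. Estimates of random variables hold in $L^2$, uniformly over neurons.

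*Squares of filtered noise.* Let $\mathbf U(t)$ be a deterministic causal vector with entries $O(Je^{-\alpha t})$. Define

$$Y_t(s)=\int_{-\infty}^s\mathbf U(t-s')\cdot d\mathbf M(s'),\qquad V(t)=Y_t(t),\qquad I(t)=\int_{-\infty}^tY_t(s-)\,dY_t(s).$$

By (2), $\|Y_t(s)\|_4\lesssim\sigma$. By (11) and the orthogonality of the $M_j$, deterministic weights $|a_j|\lesssim J^2$ satisfy

$$\Big\|\sum_ja_j(q_j-D)\Big\|\lesssim J^2(\sqrt N+N\sigma)\lesssim\sigma^3. \tag{20}$$

Itô's formula gives $V^2=2I+\sum_j\int U_j^2\,d[M_j]$, where $[M_j]$ counts the jumps of $M_j$. Replacing $d[M_j]$ by $q_j\,ds$ costs $O(J^2\sqrt N)$. With (20) we get

$$V^2=D\int|\mathbf U|^2+2I+O(\sigma^3). \tag{21}$$

For a second kernel $\mathbf U'$ and $t\ge0$, the Itô isometry reads

$$\langle I(t)I'(0)\rangle=\int_{-\infty}^0\Big\langle Y_t(s)Y_0'(s)\sum_jU_j(t-s)U_j'(-s)\,q_j(s)\Big\rangle ds .$$

We replace $q_j$ by $D$ using (20), and then apply the isometry to $\langle Y_t(s)Y_0'(s)\rangle$ with $D_j=D+O(\sigma)$. The resulting ordered double integral is half of a square. Exchanging the kernels covers $t<0$, so for all $t$

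$$\langle I(t)I'(0)\rangle=\frac{D^2}2\Big(\int\mathbf U(t+s)\cdot\mathbf U'(s)\,ds\Big)^2+O(\sigma^5e^{-\alpha|t|}). \tag{22}$$

Finally, (11) gives $\langle Y_0(s)q_j(s)\rangle=O(J+\sigma^2)$. The covariance density of $I(0)$ and $\dot M_j(s)$ vanishes for $s>0$, and for $s<0$ it is

$$U_j(-s)\langle Y_0(s)q_j(s)\rangle=O(J\sigma^2e^{-\alpha|s|}). \tag{23}$$

*The inputs are linear to leading order.* Let $\boldsymbol\beta$ again be $\mathbf m$ or a row of $\mathbf Z$, so that $\sum_j\beta_j=O(1)$. Taylor's formula and the moment bounds of Appendix 6.2 give

$$\boldsymbol\beta\cdot\mathbf r=\psi'(\bar v)\,\boldsymbol\beta\cdot\tilde{\mathbf v}+\tfrac12\phi''(\mu)\sum_j\beta_j\tilde v_j^2+O(\sigma^2).$$

For the first term, note that $r_j=\phi'(\mu)\tilde v_j+O(\sigma^2)$. Hence $\|\mathbf r-\phi'(\mu)\boldsymbol\xi\|=O(1)$ by (19). Since $|\mathbf Z^T\boldsymbol\beta|\lesssim\sigma^2$, equations (2) and (18) give

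$$\boldsymbol\beta\cdot\tilde{\mathbf v}=\boldsymbol\beta\cdot\boldsymbol\xi+h_d*(\mathbf Z^T\boldsymbol\beta\cdot\mathbf r)=O(\sigma^2).$$

In the second term, replacing $\tilde v_j$ by $\xi_j$ costs $O(J\sigma\sqrt N)=O(\sigma^2)$ by (19). We then apply (21) to the kernels $h\mathbf Z_j$. The constant terms sum to $O(\sigma^2)$, because all rows have the same norm, and the remainders sum to $O(k\sigma^3)=O(\sigma^2)$. By (22), the sum of the double integrals has variance

$$\lesssim J^2\Big(\sum_{j,l}(\mathbf Z_j\cdot\mathbf Z_l)^2+N^2\sigma^5\Big)\lesssim J^2(N\sigma^4+N^2\sigma^5)\lesssim\sigma^3 .$$

Thus $\boldsymbol\beta\cdot\mathbf r=O(\sigma^{3/2})$.

We insert this into (18), together with $\psi(\bar v)=\phi'(\mu)\bar v+O(\sigma^2)$. The kernel $G$ decays exponentially by (S), and we obtain

$$v_i=V_i+O(\sigma^{3/2}),\qquad\text{where }V_i\text{ has the kernel }\mathbf U_i=G\mathbf m+h\mathbf Z_i .$$

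The difference $v_i-V_i$ is also $O(\sigma)$ in $L^8$, so by interpolation it is $o(\sigma)$ in $L^4$. Equations (12) and (21) yield

$$v_i^2=\text{const}+2I_i+o(\sigma^2),\qquad\zeta_i(t+d)=\text{const}+\phi''(\mu)I_i(t)+o(\sigma^2). \tag{24}$$

For $p=1$, equations (22) and (24) give the covariance of $v^2$ used in Section 4.4.

*The spectrum of the residual.* We have

$$\int\mathbf U_i(t+s)\cdot\mathbf U_j(s)\,ds=\sigma^2\Gamma(t)+O\Big(\big(|\mathbf m\cdot\mathbf Z_i|+|\mathbf m\cdot\mathbf Z_j|+|\mathbf Z_i\cdot\mathbf Z_j|\big)e^{-\alpha|t|}\Big).$$

Since $|\mathbf Z|\lesssim\sigma$, the matrix in the inner parentheses has entries $O(\sigma^2)$ and Frobenius norm $O(\sigma^2\sqrt N)=O(1)$. Squaring entrywise and using (22), we find that the cross spectrum of $(I_i)_i$ is

$$\tfrac12D^2\sigma^4\,\widehat{\Gamma^2}(\omega)\,\mathbf 1\mathbf 1^T+O(\sigma)$$

in operator norm, uniformly in $\omega$. By (23), its cross spectrum with $\dot{\mathbf M}$ has norm $O(NJ\sigma^2)=O(\sigma)$. The spectrum of $\dot{\mathbf M}$ is $\mathbf D=D+O(\sigma)$.

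The remainders of the $\zeta_i$ in (24) have total variance $N\,o(\sigma^4)=o(1)$. By Markov's inequality, the trace of their spectral density is $o(1)$ outside a set of frequencies of measure $o(1)$. Their cross terms with the other contributions are then $o(1)$ by the Cauchy–Schwarz inequality.

The left side of (13) is the spectrum of $\mathbf e=\dot{\mathbf M}+\boldsymbol\zeta$. Adding the contributions and using $N\sigma^4\to p^4J_0^4/\gamma^2$ proves (13) and (14).
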